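\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bG}{\mathbf{G}}

\title{Hermitian linearizations of rational eigenvector nonlinearities\\ of any rank, degree and block size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some eigenvalue problems with eigenvector nonlinearities (NEPv) can be linearized: their eigenvalues lie in the spectrum of a matrix pencil. Janssens, Meerbergen and Michiels showed this for the Hermitian problem $Av=\lambda Bv+f(v)Cv$ of order $n$, with $B$ positive definite and $f$ a quotient of Hermitian forms. Their pencil has order $2n^2-n$ and is singular if $\rank C<n-1$. We allow any rank of $C$, blocks $V$ of $k$ eigenvectors, and any real rational $f$ of degree $D$ in $VV^\herm$ with positive denominator. Assuming that $(A-\mu C,B)$ has simple eigenvalues for some real $\mu$, we construct a Hermitian pencil with nonsingular leading coefficient that contains every eigenvalue (for $k>1$, the trace of the eigenvalue block). Its order is at most $\binom nk+D\delta\binom{n-2}{k-1}$, where $\delta$ counts the ordered pairs of unequal eigenvalues of $(C,B)$. Apart from a generically absent diagonal block, its entries are weighted divided differences of self-consistent field residuals. The bound is optimal: for all $B$, $C$, $k$ and $D$, some choice of $A$ and $f$ has that many distinct real eigenvalues. For $m$ nonlinear terms we obtain a regular Hermitian pencil that captures all nondegenerate solutions with a spectral gap. If $m\le k\le n-m$, its order is optimal up to a factor that depends only on $m$.
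\end{abstract}

\section{Introduction}

We consider the eigenvector dependent nonlinear eigenvalue problem (NEPv)
\begin{equation}\label{eq:nepv}
AV=BV\Lambda+\sum_{i=1}^m f_i(V)\,C_iV,\qquad V^\herm BV=I_k,
\end{equation}
in the unknowns $V\in\C^{n\times k}$ and $\Lambda\in\C^{k\times k}$. Here $1\le k\le n-1$, the matrices $A$ and $C_i$ are Hermitian, and $B$ is positive definite. The nonlinearities have the form
\begin{equation}\label{eq:f}
f_i(V)=\frac{p_i(VV^\herm)}{q_i(VV^\herm)},
\end{equation}
where $p_i$ and $q_i$ are real polynomial functions of degree at most $D\ge1$ on the Hermitian matrices, and $q_i(VV^\herm)>0$ whenever $V^\herm BV=I_k$. We call $\lambda=\trace\Lambda$ the \emph{eigenvalue} of a solution. For $k=1$ this is the usual notion.

The discretized Gross--Pitaevskii equation is an instance with $k=1$. The Hartree--Fock equations and trace ratio optimization lead to instances with $k>1$ \cite{CZBL}. The standard solver is the self-consistent field (SCF) iteration, which freezes the values $\mu_i=f_i(V)$, solves the resulting linear problem and updates $V$; see \cite{CZBL} for its convergence and \cite{LWB} for its acceleration. It finds one solution at a time. A linearization gives access to all of them, as does contour integration within a region \cite{CMT}.

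Claes, Jarlebring, Meerbergen and Upadhyaya \cite{CJMU} linearized problems with $k=1$ whose nonlinearities are quotients of linear forms. Janssens, Meerbergen and Michiels \cite{JMM} treated the case $m=k=D=1$ of \eqref{eq:nepv}, that is, $f(v)=v^\herm Pv/v^\herm Qv$. They obtained a pencil of order $2n^2-n$, which is singular when $r=\rank C<n-1$. They also proved the counting bounds $n^2$ and $n(2r+1)-r(r+1)$ for an associated polynomial system, and gave an example with $n=2$ and four eigenvalues. For certain rank one terms, Jarlebring and Lithell \cite{JL} reduce the NEPv to an eigenvalue problem that depends algebraically on $\lambda$.

This paper extends the linearization theorem of \cite{JMM} to every rank, degree and block size, and determines the best possible order. Let $m=1$ and assume that
\begin{equation}\label{eq:S}
\text{the pencil $(A-\mu C,B)$ has simple eigenvalues for at least one $\mu\in\R$.}\tag{S}
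\end{equation}
Let $n_1,\dots,n_s$ be the multiplicities of the eigenvalues of $(C,B)$, and put
\begin{equation}\label{eq:Nstar}
\delta=n^2-n_1^2-\dots-n_s^2,\qquad N_*=\binom nk+D\,\delta\binom{n-2}{k-1}.
\end{equation}
Theorem~\ref{thm:main} gives a Hermitian linearization of order at most $N_*$ whose leading coefficient is nonsingular. For $k=D=1$ and $\rank C=r$, the order is at most $n(2r+1)-r(r+1)$, so it is linear in $n$ for fixed rank. Theorem~\ref{thm:sharp} shows that for all $B,C,k,D$ there are problems with $N_*$ distinct real eigenvalues. Hence no linearization can have a smaller worst-case order, and both counting bounds of \cite{JMM} are attained for all $n$ and $r$. For general $m$, Theorem~\ref{thm:several} gives a regular Hermitian pencil that contains the eigenvalues of all gapped nondegenerate solutions, as defined in Section~\ref{sec:problem}. For $m\le k\le n-m$, its order is optimal up to a factor depending only on $m$.

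Instead of operator determinants, we use the fact that the SCF residuals on all branches of the spectrum are the eigenvalues of one \emph{rational} matrix function of $\mu$. Several of the tools that we apply to this function are known. Recovering a rational function from divided differences is the Loewner framework \cite{MA}. Bezoutians of matrix polynomials go back to \cite{AJ}, and are used for linearization in \cite{NNT}. For $k=1$, our matrix entries have the form of the Bezoutians along a determinantal curve of Shapiro and Vinnikov \cite[Lemma 2.7]{SV}; see also \cite{ShV}. Section~\ref{sec:several} uses a matrix version of the multivariate Bezoutian \cite{CM}. Additive compounds are classical; see \cite{DSS} for the geometry of their eigenvectors.

Section~\ref{sec:problem} removes the eigenvector from the nonlinearity. Section~\ref{sec:lin} constructs the linearization for one term, and Section~\ref{sec:several} treats several terms. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. The optimality of $N_*$ is proved in Appendix~\ref{app:sharp}.

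\section{Problem properties}\label{sec:problem}

Factor $B=LL^\herm$ and replace $V$ by $L^\herm V$. This changes $VV^\herm$ linearly, so we may assume that $B=I$. Then $\Pi=VV^\herm$ is an orthogonal projector, and we also write $f_i(\Pi)$ for $f_i(V)$. Solutions with the same $\Pi$ are identified. Put
\[
\nu=\binom nk,\qquad d=k(n-k),\qquad H(\mu)=A-\sum_{i=1}^m\mu_iC_i\quad(\mu\in\R^m).
\]
An \emph{invariant pair at $\mu$} is a pair $(\Lambda,V)$ with $V^\herm V=I_k$ and $H(\mu)V=V\Lambda$. The solutions of \eqref{eq:nepv} are the invariant pairs whose \emph{residuals} $\tau_i=\mu_i-f_i(\Pi)$ all vanish. For a solution we call $(\lambda,\mu)$ an \emph{eigentuple} of the NEPv.

Given an invariant pair, number the eigenvalues of $H(\mu)$ so that the first $k$ are those of $\Lambda$, and set
\[
\rho=\prod_{i\le k<j}(\lambda_i-\lambda_j).
\]
The pair is \emph{gapped} if $\rho\ne0$. It then continues analytically to nearby $\mu$, and the residuals become functions of $\mu$. A gapped solution is \emph{nondegenerate} if the Jacobian $[\partial\tau_i/\partial\mu_j]$ is nonsingular.

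Let $\psi(V)\in\C^\nu$ be the vector of $k\times k$ minors of $V$, so that $\psi(V)^\herm\psi(V')=\det(V^\herm V')$. The additive compound $X^{[k]}\in\C^{\nu\times\nu}$ of $X\in\C^{n\times n}$ is defined by $X^{[k]}\psi(V)=\frac{d}{dt}\psi((I+tX)V)|_{t=0}$. It is linear in $X$, and $XV=V\Lambda$ implies $X^{[k]}\psi(V)=\trace(\Lambda)\psi(V)$. For $k=1$ we have $\psi(v)=v$ and $X^{[1]}=X$. We write
\[
\Phi_0=I_\nu,\qquad \Phi_1(\mu)=H(\mu)^{[k]}.
\]

\begin{lemma}\label{lem:poly}
There are Hermitian matrix polynomials $W_i(\mu)$ and $G_i(\mu)$ of order $\nu$, of degrees at most $Dd$ and $Dd+1$, such that every invariant pair at every $\mu\in\R^m$ satisfies
\begin{equation}\label{eq:WG}
W_i(\mu)\psi=\rho^Dq_i(\Pi)\,\psi,\qquad G_i(\mu)\psi=\rho^Dq_i(\Pi)\,\tau_i\,\psi,\qquad \psi=\psi(V).
\end{equation}
For each $\mu$, all the matrices $W_i(\mu)$, $G_i(\mu)$ and $\Phi_1(\mu)$ commute.
\end{lemma}

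\begin{proof}
Let $\chi_1(t)=\det(tI-\Lambda)$ and $\chi_2(t)=\det(tI-H)/\chi_1(t)$. Their resultant is $\rho$. Hence $u_1\chi_1+u_2\chi_2=\rho$, where the coefficients of $u_1(t)$ and $u_2(t)$ are universal polynomials in those of $\chi_1$ and $\chi_2$. Since $\chi_1(H)$ vanishes on the range of $\Pi$ and $\chi_2(H)$ vanishes on its orthogonal complement,
\[
\rho\,\Pi=u_2(H)\chi_2(H).
\]
By Newton's identities, the coefficients of $\chi_1$ are polynomials in $s_j=\trace\Lambda^j$, $1\le j\le k$. Division by the monic polynomial $\chi_1$ shows that the coefficients of $\chi_2$ are polynomials in $\mu$ and the $s_j$. So $\rho$ and the entries of $\rho\Pi$ are fixed polynomials in $(\mu,s_1,\dots,s_k)$. As $p_i$ and $q_i$ have degree at most $D$, the same holds for $\rho^Dq_i(\Pi)$ and $\rho^D(\mu_iq_i(\Pi)-p_i(\Pi))$.

Define $W_i$ and $G_i$ by substituting $(H(\mu)^j)^{[k]}$ for $s_j$ in these two polynomials. Because $(H^j)^{[k]}\psi=s_j\psi$, we obtain \eqref{eq:WG}. The $k$-subsets of an orthonormal eigenbasis of $H(\mu)$ give an orthonormal basis of vectors $\psi$. In this basis $W_i$, $G_i$ and $\Phi_1$ are real and diagonal, so they are Hermitian and commute. Finally, $\rho=O(\|\mu\|^d)$, while $p_i$ and $q_i$ are bounded on projectors. This gives the degree bounds.
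\end{proof}

\emph{In the rest of this section and in Section~\ref{sec:lin}, let $m=1$ and assume \eqref{eq:S}.} We drop the index $i$ from $C_i,f_i,q_i,W_i,G_i$. The discriminant of $H(\mu)$ is a nonzero polynomial, and we call its real zeros \emph{crossings}.

By Rellich's theorem \cite[Chapter II, \S6]{Kato}, $H(\mu)$ has eigenvalues $\lambda_1(\mu),\dots,\lambda_n(\mu)$ and orthonormal eigenvectors $v_1(\mu),\dots,v_n(\mu)$ that are analytic on $\R$. Each $k$-subset $\alpha\subset\{1,\dots,n\}$ defines a \emph{branch} $V_\alpha(\mu)=[v_i(\mu)]_{i\in\alpha}$ of invariant pairs. We denote the associated quantities by $\Pi_\alpha$, $\psi_\alpha$, $\rho_\alpha$, $\lambda_\alpha=\sum_{i\in\alpha}\lambda_i$ and $\tau_\alpha=\mu-f(\Pi_\alpha)$. Define
\begin{equation}\label{eq:T}
T(\mu)=\sum_\alpha\tau_\alpha(\mu)\,\psi_\alpha(\mu)\psi_\alpha(\mu)^\herm,\qquad\mu\in\R.
\end{equation}

\begin{proposition}\label{prop:T}
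\begin{enumerate}
\item[(a)] $T$ is a rational matrix function. On $\R$ it is Hermitian and commutes with $\Phi_1$, and $T(\mu)-\mu I$ is bounded. Moreover, $G=TW$.
\item[(b)] $\det G$ is a nonzero polynomial of degree at most $N_*$.
\item[(c)] For a gapped solution, $\psi=\psi(V)$ satisfies $T(\mu)\psi=0$ and $\Phi_1(\mu)\psi=\lambda\psi$. Conversely, if these equations hold for a real $\mu$ and some nonzero $\psi\in\C^\nu$, then $(\lambda,\mu)$ is an eigentuple of the NEPv.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:WG} we have $G=TW$, and $W$ is nonsingular away from the crossings. So $T=GW^{-1}$ is rational. The other claims follow from \eqref{eq:T}, since $f$ is bounded on the compact set of projectors of rank $k$.

(b) We have $\det G=\prod_\alpha\rho_\alpha^D\,q(\Pi_\alpha)\,\tau_\alpha$ and $\tau_\alpha=\mu+O(1)$, so $\det G\not\equiv0$. For $i\ne j$, exactly $\binom{n-2}{k-1}$ sets $\alpha$ contain $i$ but not $j$. Therefore
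\[
\prod_\alpha|\rho_\alpha|=\Bigl(\prod_{i\ne j}|\lambda_i-\lambda_j|\Bigr)^{\binom{n-2}{k-1}}.
\]
By Weyl's inequality, the ordered eigenvalues of $H(\mu)$ lie within $\|A\|$ of those of $-\mu C$. Hence $\delta$ of the factors $|\lambda_i-\lambda_j|$ are $O(|\mu|)$ and the others are bounded. Thus $\det G=O(|\mu|^{N_*})$.

(c) The range of a gapped $V$ is a sum of full eigenspaces of $H(\mu)$. So $\Pi=\Pi_\alpha(\mu)$ for some $\alpha$, which gives the first claim. For the converse, expand $\psi$ in the basis $\psi_\alpha(\mu)$. Any $\alpha$ with a nonzero coefficient has $\tau_\alpha(\mu)=0$ and $\lambda_\alpha(\mu)=\lambda$, so $V_\alpha(\mu)$ is a solution.
\end{proof}

A \emph{crossing pair} is a pair $(\trace\Lambda,\mu)$ that comes from an invariant pair with $\rho=0$. The number $N_\times$ of crossing pairs is finite and does not depend on $f$. Hermitian matrices with a multiple eigenvalue have codimension three, so $N_\times=0$ for generic $A$, whatever $C$ is.

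\begin{remark}
Condition \eqref{eq:S} holds if $(A,B)$ or $(C,B)$ has simple eigenvalues. In particular it holds whenever the leading coefficient of the pencil in \cite{JMM} is nonsingular: by the singularity criterion given there, a certain hyperplane then contains no eigenvector of $(C,B)$, which excludes multiple eigenvalues.

The condition cannot be dropped. If it fails, we may assume $\lambda_1\equiv\lambda_2$. Take $f(\Pi)=2v_1(0)^\herm\Pi v_1(0)-1$ and $V=[v_1\cos\theta+v_2\sin\theta,\,v_3,\dots,v_{k+1}]$. For every $\mu$ near $0$, the residual changes sign between $\theta=0$ and $\theta=\pi/2$. So there is a continuum of eigentuples.
\end{remark}

\section{Linearization}\label{sec:lin}

We first define three Hermitian matrices by explicit formulas. We then factor them, derive the linearization theorem, and state that its order is optimal.

\subsection{Snapshot matrices}

Let $\Phi_2(\mu)=\mu I_\nu$. For $j=0,1,2$ and real $x,y$, define
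\begin{equation}\label{eq:L}
L_j(x,y)=\frac{T(x)\Phi_j(y)-\Phi_j(x)T(y)}{x-y}.
\end{equation}
Since $T$ commutes with $\Phi_j$, this extends continuously to $x=y$. Also $L_j(x,y)^\herm=L_j(y,x)$.

A \emph{snapshot} is a pair $a=(\mu_a,\alpha_a)$, where the node $\mu_a\in\R$ is not a crossing and $\alpha_a$ is a branch. We write $V_a,\psi_a,\lambda_a,\tau_a$ for the values of the branch at the node. These are the data of one SCF step. To a finite set of snapshots we attach the Hermitian matrices
\[
(\Delta_j)_{ab}=\psi_a^\herm L_j(\mu_a,\mu_b)\psi_b,\qquad j=0,1,2.
\]
The vectors $\psi_a$ are eigenvectors of $T(\mu_a)$ and $\Phi_j(\mu_a)$. So for $a\neq b$,
\begin{equation}\label{eq:entries}
\begin{aligned}
(\Delta_0)_{ab}&=(\tau_a-\tau_b)\,\kappa_{ab},\\
(\Delta_1)_{ab}&=(\tau_a\lambda_b-\lambda_a\tau_b)\,\kappa_{ab},\\
(\Delta_2)_{ab}&=(\tau_a\mu_b-\mu_a\tau_b)\,\kappa_{ab},
\end{aligned}
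\qquad\qquad \kappa_{ab}=\frac{\det(V_a^\herm V_b)}{\mu_a-\mu_b}.
\end{equation}
The remaining cases are limits along a branch. The diagonal entries are
\[
(\Delta_0)_{aa}=\tau_a',\qquad(\Delta_1)_{aa}=\tau_a'\lambda_a-\lambda_a'\tau_a,\qquad(\Delta_2)_{aa}=\tau_a'\mu_a-\tau_a .
\]
The derivatives follow from $\lambda_i'=-v_i^\herm Cv_i$ and $(\lambda_j-\lambda_i)v_j^\herm v_i'=v_j^\herm Cv_i$ for $j\ne i$. If $a\ne b$ and $\mu_a=\mu_b$, the last formula gives $\kappa_{ab}=\psi_a^\herm C^{[k]}\psi_b/(\lambda_b-\lambda_a)$ when $\alpha_a$ and $\alpha_b$ differ in exactly one index, and $\kappa_{ab}=0$ otherwise.

Changing the phases of the eigenvectors only applies a diagonal congruence. So one eigendecomposition of order $n$ per node suffices, together with values and first derivatives of $f$. The functions $T$, $G$ and $W$ are never formed.

\subsection{Factorization}

\begin{lemma}\label{lem:factor}
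There are an integer $N=\nu+2\ell$ and a rational $N\times\nu$ matrix function $Y$, bounded on $\R$ and with rows that are linearly independent over $\C$, such that for real $x,y$
\[
L_0(x,y)=Y(x)^\herm JY(y),\qquad J=I_\nu\oplus\begin{bmatrix}0&I_\ell\\ I_\ell&0\end{bmatrix}.
\]
The first $\nu$ rows of $Y$ form the identity matrix.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:T}(a), $T(x)-xI$ has no pole on $\R$ or at infinity. Hence
\[
T(x)=xI+F_\infty+F(x)+F(\bar x)^\herm,
\]
where $F_\infty$ is constant and $F$ is strictly proper with all its poles in the upper half-plane. Partial fractions give
\[
\frac{F(x)-F(y)}{x-y}=\sum_{l=1}^{\ell}u_l(x)w_l(y),
\]
where the columns $u_l$ and the rows $w_l$ are strictly proper with poles in the upper half-plane. Take $\ell$ minimal. Then the $u_l$ are linearly independent, and so are the $w_l$.

Let $Y_1(x)$ have the rows $u_l(\bar x)^\herm$, and let $Y_2(x)$ have the rows $w_l(x)$. For real $x,y$,
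\[
L_0(x,y)=I+Y_1(x)^\herm Y_2(y)+Y_2(x)^\herm Y_1(y).
\]
Let $Y$ be the vertical stack of $I$, $Y_1$ and $Y_2$. Its rows are independent, because $Y_1$ and $Y_2$ vanish at infinity and have their poles in opposite half-planes.
\end{proof}

Independence of the rows means that the columns of the matrices $Y(y)$, $y\in\R$, span $\C^N$. We use this repeatedly to cancel factors $Y(y)$ and $Y(x)^\herm$. Let $E$ consist of the first $\nu$ columns of $I_N$, so that $JE=E$ and $E^\herm Y=I$.

\begin{lemma}\label{lem:mult}
There are commuting $N\times N$ matrices $M_1,M_2$ such that $JM_j$ is Hermitian and $L_j(x,y)=Y(x)^\herm JM_jY(y)$ for $j=1,2$. For real $\mu$, the map $\psi\mapsto Y(\mu)\psi$ is a bijection from $\ker T(\mu)$ to $\ker(M_2-\mu I)$. On $\ker T(\mu)$ we have $M_1Y(\mu)=Y(\mu)\Phi_1(\mu)$.
\end{lemma}

\begin{proof}
The function $\Phi_j$ is affine, with constant derivative $\Phi_j'$, and it commutes with $T$. Therefore
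\[
L_j(x,y)=L_0(x,y)\Phi_j(y)-\Phi_j'T(y)=Y(x)^\herm JU_j(y),\qquad U_j=Y\Phi_j-E\Phi_j'T.
\]
The symmetry of $L_j$ gives $Y(x)^\herm JU_j(y)=U_j(x)^\herm JY(y)$. Stack this identity for finitely many $x$ such that the stacked matrices $Y(x)^\herm$ have full column rank. It follows that $U_j(y)=M_jY(y)$ with $M_j$ constant. The same symmetry then shows that $JM_j$ is Hermitian. Writing $\Phi_1(y)=K_0+yK_1$, we have proved
\begin{equation}\label{eq:MY}
M_1Y(y)=Y(y)\Phi_1(y)-EK_1T(y),\qquad M_2Y(y)=yY(y)-ET(y).
\end{equation}

Applying \eqref{eq:MY} twice yields
\[
(M_1M_2-M_2M_1)Y(y)=(EK_0-M_1E+M_2EK_1)\,T(y).
\]
The left side is bounded as $y\to\infty$, whereas $T(y)=yI+O(1)$. So the constant factor on the right is zero, and $M_1M_2=M_2M_1$.

If $T(\mu)\psi=0$, then \eqref{eq:MY} gives $M_2Y(\mu)\psi=\mu Y(\mu)\psi$ and $M_1Y(\mu)\psi=Y(\mu)\Phi_1(\mu)\psi$. The map is injective because $E^\herm Y=I$. To prove surjectivity, let $M_2z=\mu z$ and put $\psi=E^\herm z$. Take the adjoint of the second identity in \eqref{eq:MY} and multiply it by $Jz$. This gives
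\[
(x-\mu)\,Y(x)^\herm Jz=T(x)\psi\qquad(x\in\R).
\]
Setting $x=\mu$ shows that $T(\mu)\psi=0$. Hence $Y(x)^\herm Jz=L_0(x,\mu)\psi=Y(x)^\herm JY(\mu)\psi$ for all $x\neq\mu$, and so $z=Y(\mu)\psi$.
\end{proof}

\begin{lemma}\label{lem:size}
$YW$ is a matrix polynomial of degree at most $Dd$, and $N+N_\times\le N_*$.
\end{lemma}

\begin{proof}
For each real $x$, the function
\[
Y(x)^\herm JY(y)W(y)=\frac{T(x)W(y)-G(y)}{x-y}
\]
is a polynomial in $y$, since the numerator vanishes at $y=x$. So $YW$ is a polynomial. Its degree is at most $Dd$ because $Y$ is bounded on $\R$.

Let $\mathcal R$ be the space of polynomial row vectors of length $\nu$. By the Smith normal form and Proposition~\ref{prop:T}(b), the quotient $\mathcal R/\mathcal RG$ has dimension $\deg\det G\le N_*$. The $N$ rows of $YW$ are independent in this quotient. Indeed, if $u^\herm YW=hG$ with $u\in\C^N$ and $h\in\mathcal R$, then $h=u^\herm YT^{-1}$ tends to zero at infinity. Hence $h=0$ and $u=0$.

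For each crossing pair $(\lambda,\mu)$, choose a corresponding invariant pair with $\rho=0$, and let $\psi=\psi(V)$. By \eqref{eq:WG}, $G(\mu)\psi=W(\mu)\psi=0$. So the functional $h\mapsto h(\mu)\psi$ vanishes on $\mathcal RG$ and on the rows of $YW$. Vectors $\psi$ that belong to the same $\mu$ are eigenvectors of $\Phi_1(\mu)$ for distinct eigenvalues. By Lagrange interpolation, the $N_\times$ functionals are therefore independent. It follows that $N\le\deg\det G-N_\times$.
\end{proof}

\subsection{The linearization theorem}

\begin{theorem}\label{thm:main}
Let $m=1$ and assume \eqref{eq:S}. Take all snapshots at any $Dk(n-k)+1$ distinct nodes that are not crossings, and keep those that index a maximal linearly independent set of columns of $\Delta_0$. Exactly $N$ snapshots remain, and their matrix $\Delta_0$ is nonsingular. For this set, and for any other set of $N$ snapshots with nonsingular $\Delta_0$, the Hermitian system
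\begin{equation}\label{eq:gep}
\Delta_1z=\lambda\Delta_0z,\qquad\Delta_2z=\mu\Delta_0z
\end{equation}
has the following properties.
\begin{enumerate}
\item[(i)] $\Delta_0^{-1}\Delta_1$ and $\Delta_0^{-1}\Delta_2$ commute, and $\Delta_0$ has signature $\binom nk$.
\item[(ii)] For every gapped solution of \eqref{eq:nepv}, the eigentuple $(\lambda,\mu)$ solves \eqref{eq:gep} with an eigenvector $z$ such that $\psi(V)=\sum_az_a\psi_a$.
\item[(iii)] If \eqref{eq:gep} holds with $z\ne0$ and $\mu$ real, then $(\lambda,\mu)$ is an eigentuple of \eqref{eq:nepv}.
\item[(iv)] Append to $(\Delta_0,\Delta_1,\Delta_2)$ one diagonal entry $(1,\lambda,\mu)$ for each crossing pair. The resulting Hermitian system has a nonsingular $\Delta_0$, contains every eigentuple of \eqref{eq:nepv}, and has order
\[
N+N_\times\le\binom nk+D\,\delta\binom{n-2}{k-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For a set of snapshots, let $\mathcal Y$ be the matrix with the columns $Y(\mu_a)\psi_a$. Lemmas~\ref{lem:factor} and~\ref{lem:mult} give
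\[
\Delta_0=\mathcal Y^\herm J\mathcal Y,\qquad\Delta_j=\mathcal Y^\herm JM_j\mathcal Y\quad(j=1,2).
\]
Consider all snapshots at $Dd+1$ nodes, and suppose that $u^\herm\mathcal Y=0$. At each node the vectors $\psi_a$ form a basis, so $u^\herm Y$ vanishes there. By Lemma~\ref{lem:size}, $u^\herm YW$ is a polynomial of degree at most $Dd$. It must therefore vanish identically, and $u=0$. Thus $\mathcal Y$ has full row rank $N$, and $\Delta_0$ has the same column dependencies as $\mathcal Y$. After the selection, $\mathcal Y$ is square and nonsingular.

For any $N$ snapshots with nonsingular $\Delta_0$, the matrix $\mathcal Y$ is nonsingular and $\Delta_0^{-1}\Delta_j=\mathcal Y^{-1}M_j\mathcal Y$. This proves (i), since $J$ has signature $\nu$. Statements (ii) and (iii) follow from Lemma~\ref{lem:mult} and Proposition~\ref{prop:T}(c). In (ii) we take $z=\mathcal Y^{-1}Y(\mu)\psi(V)$, so that $\sum_az_a\psi_a=E^\herm\mathcal Yz=\psi(V)$. The eigentuple of a solution that is not gapped is a crossing pair. Hence (iv) follows from (ii) and Lemma~\ref{lem:size}.
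\end{proof}

By (iii), the spurious solutions of \eqref{eq:gep} all have a nonreal $\mu$. For $k=1$, statement (ii) says that the eigenvector of the NEPv is the combination $v=\sum_az_av_a$ of the snapshots.

\begin{remark}
The proof shows that $\rank\Delta_0\le N$ for every set of snapshots. So if some $N_*$ snapshots give a nonsingular $\Delta_0$, then $N=N_*$ and $N_\times=0$. In that case the real eigentuples of \eqref{eq:gep} are exactly the eigentuples of the NEPv, and no further snapshots are needed.
\end{remark}

\subsection{Optimality}

A pencil, regular or singular, has at most as many distinct eigenvalues as its normal rank. The next theorem therefore shows that the bound in Theorem~\ref{thm:main} cannot be lowered by any construction. It is proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $B$ be positive definite, let $C$ be Hermitian, and let $D\ge1$. There are a Hermitian $A$ satisfying \eqref{eq:S} and a real polynomial $f$ of degree at most $D$ in $VV^\herm$ with the following property. For every $1\le k\le n-1$, problem \eqref{eq:nepv} with $m=1$ has $N_*$ gapped nondegenerate solutions whose eigenvalues are pairwise distinct.
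\end{theorem}

For $k=D=1$, this $f$ has the form $v^\herm Pv/v^\herm Bv$, so the examples lie in the class studied in \cite{JMM}.

\section{Several nonlinearities}\label{sec:several}

We now allow any $m\geq1$ and no longer assume \eqref{eq:S}. Lemma~\ref{lem:poly} turns each solution into a common null vector of commuting matrix polynomials, and we form their Bezoutian.

For $x,y\in\R^m$, let $\xi^j=(y_1,\dots,y_j,x_{j+1},\dots,x_m)$, so that $\xi^0=x$ and $\xi^m=y$. For a matrix polynomial $X$, put $\nabla_jX=(X(\xi^{j-1})-X(\xi^j))/(x_j-y_j)$. Let $G_0$ be a linear combination of $\Phi_0$ and $\Phi_1$, and define
\begin{equation}\label{eq:bez}
\mathcal B[G_0](x,y)=\sum_{\sigma}\sgn(\sigma)\,G_{\sigma(0)}(x)\,\nabla_1G_{\sigma(1)}\cdots\nabla_mG_{\sigma(m)},
\end{equation}
where $\sigma$ runs over the permutations of $\{0,\dots,m\}$. This expression is linear in $G_0$.

\begin{lemma}\label{lem:bez}
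$\mathcal B[G_0]$ has degree at most $mDd$ in $x$ and in $y$. For a solution with eigentuple $(\lambda,\mu)$ and $\psi=\psi(V)$, and for all $x,y$,
\[
\psi^\herm\,\mathcal B[\Phi_1-\lambda I](\mu,y)=0,\qquad\mathcal B[\Phi_1-\lambda I](x,\mu)\,\psi=0.
\]
If the solution is gapped and nondegenerate, then $\psi^\herm\mathcal B[I](\mu,\mu)\psi$ is real and nonzero.
\end{lemma}

\begin{proof}
Let $\theta_0,\dots,\theta_m$ be generators of an exterior algebra, commuting with matrices, and put $\bG=\sum_{i=0}^mG_i\theta_i$. The $G_i$ commute at each point, so $\bG^2=0$. This implies $\bG(\xi^{j-1})\nabla_j\bG=-\nabla_j\bG\;\bG(\xi^j)$. Hence
\[
\mathcal B[G_0]\,\theta_0\cdots\theta_m=\bG(x)\,\nabla_1\bG\cdots\nabla_m\bG=(-1)^m\,\nabla_1\bG\cdots\nabla_m\bG\;\bG(y).
\]
Each $\nabla_j\bG$ has total degree at most $Dd$. So the first product bounds the degree in $y$, and the second bounds the degree in $x$. For $G_0=\Phi_1-\lambda I$, Lemma~\ref{lem:poly} gives $\psi^\herm\bG(\mu)=0$ and $\bG(\mu)\psi=0$. This proves the two identities.

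For $G_0=I$, only the terms with $\sigma(0)=0$ survive in \eqref{eq:bez}. Redefine $\bG=\sum_{i=1}^mG_i\theta_i$. Then
\[
\mathcal B[I](\mu,\mu)\,\theta_1\cdots\theta_m=\partial_1\bG\cdots\partial_m\bG,
\]
with partial derivatives taken at $\mu$. Continue the gapped solution to a smooth unit vector $\psi(x)$ for $x$ near $\mu$. By \eqref{eq:WG}, $\bG\psi=\mathbf g\psi$, where $\mathbf g=\sum_ig_i\theta_i$ and $g_i=\rho^Dq_i\tau_i$. Differentiating at $\mu$, where $\mathbf g=0$, gives
\[
(\partial_j\bG)\psi=(\partial_j\mathbf g)\psi-\bG\,\partial_j\psi .
\]
Since $\bG^2=0$, the element $\bG$ anticommutes with every $\partial_l\bG$. Also $\psi^\herm\bG=0$ at $\mu$. So the last term is annihilated by $\psi^\herm\partial_1\bG\cdots\partial_{j-1}\bG$, and induction on $j$ yields
\[
\psi^\herm\partial_1\bG\cdots\partial_m\bG\,\psi=\partial_1\mathbf g\cdots\partial_m\mathbf g=\det[\partial_jg_i]\,\theta_1\cdots\theta_m.
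\]
At the solution, $\det[\partial_jg_i]=\rho^{mD}q_1\cdots q_m\det[\partial_j\tau_i]$, which is real and nonzero.
\end{proof}

Let $Z(y)$ be the vertical stack of the matrices $y^\beta I_\nu$, where $y^\beta$ runs over the monomials of degree at most $mDd$. Define constant matrices $\hat\Gamma_0,\hat\Gamma_1$ by $\mathcal B[\Phi_j](x,y)=Z(x)^\herm\hat\Gamma_jZ(y)$, and let $\Gamma_j=(\hat\Gamma_j+\hat\Gamma_j^\herm)/2$.

\begin{theorem}\label{thm:several}
Let $m\geq1$ and $d=k(n-k)$.
\begin{enumerate}
\item[(i)] Choose $t_0\in\R$ at which $\Gamma_1-t_0\Gamma_0$ has maximal rank, and a nonsingular principal submatrix whose order is that rank. The corresponding principal subpencil of $\Gamma_1-t\Gamma_0$ is Hermitian and regular. Its spectrum contains the eigenvalue of every gapped nondegenerate solution of \eqref{eq:nepv}, and its order is at most
\[
\binom nk\binom{mDd+m}{m}\le(2e)^m\binom nk(Dd)^m.
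\]
\item[(ii)] If $m\le k\le n-m$, there is a problem \eqref{eq:nepv} whose gapped nondegenerate solutions have at least $(3em)^{-2m}\binom nk(Dd)^m$ distinct eigenvalues.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For such a solution, let $z=Z(\mu)\psi$. By Lemma~\ref{lem:bez}, $z$ is a left and a right null vector of $\hat\Gamma_1-\lambda\hat\Gamma_0$, and $z^\herm\hat\Gamma_0z$ is real and nonzero. As $\lambda$ is real, we get $\Gamma_1z=\lambda\Gamma_0z$ and $z^\herm\Gamma_0z\ne0$.

Complete $z$ to a basis by vectors $w$ with $z^\herm\Gamma_0w=0$. After the corresponding congruence, the pencil is the direct sum of the scalar $(\lambda-t)z^\herm\Gamma_0z$ and another pencil. So at $t=\lambda$ its rank is smaller than its normal rank, and the chosen subpencil is singular there. The required principal submatrix exists because $\Gamma_1-t_0\Gamma_0$ is Hermitian. Counting the rows of $Z$ gives the order.

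(ii) Write $n=\tilde n_1+\dots+\tilde n_m$ with $\tilde n_i\ge\lfloor n/m\rfloor\ge2$. For each $i$, take a problem $(A^{(i)},I,C^{(i)},f^{(i)})$ of order $\tilde n_i$ from Theorem~\ref{thm:sharp}, where $C^{(i)}$ has simple eigenvalues. Let $B=I$, and let $A$ be block diagonal with the blocks $s_iA^{(i)}+t_iI$. Let $C_i$ equal $s_iC^{(i)}$ in the $i$th diagonal block and zero elsewhere. Let $f_i(\Pi)$ be $f^{(i)}$ applied to the $i$th diagonal block of $\Pi$.

Choose block sizes $1\le k_i\le\tilde n_i-1$ with sum $k$, and for each $i$ one of the solutions in Theorem~\ref{thm:sharp}, with eigenvalue $\lambda^{(i)}$. Their direct sum is a solution with eigenvalue $\sum_i(s_i\lambda^{(i)}+k_it_i)$. For generic real $s_i,t_i$, these eigenvalues are pairwise distinct, and at each of these solutions different blocks of $H(\mu)$ share no eigenvalue. The solutions are then gapped. They are nondegenerate because their Jacobians are diagonal with nonzero entries. By \eqref{eq:Nstar} and Vandermonde's identity, their number is at least
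\[
\sum_{k_1+\dots+k_m=k}\ \prod_{i=1}^mD\,\tilde n_i(\tilde n_i-1)\binom{\tilde n_i-2}{k_i-1}=D^m\binom{n-2m}{k-m}\prod_{i=1}^m\tilde n_i(\tilde n_i-1).
\]
We have $\tilde n_i-1\ge n/(3m)$. The inequality $j(j-1)\cdots(j-m+1)\ge(j/e)^m$, for $j=k$ and $j=n-k$, gives $\binom{n-2m}{k-m}\ge\binom nkd^m(en)^{-2m}$. The stated bound follows.
\end{proof}

Unlike \eqref{eq:gep}, this pencil may have real spurious eigenvalues.

\begin{remark}
Suppose that $m=1$ and that $(C,B)$ has simple eigenvalues. Then each $|\rho_\alpha|$ grows like $|\mu|^d$, so the coefficient of $\mu^{Dd+1}$ in $G$ is nonsingular. The matrix $\Gamma_0$ is block antitriangular with this coefficient on its antidiagonal, so it is nonsingular too. Its order is $\nu(Dd+1)=N_*$. By Lemma~\ref{lem:bez}, the pencil $\Gamma_1-t\Gamma_0$ contains the eigenvalue of every solution, gapped or not. In this case the crossings therefore never have to be located.
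\end{remark}

\section{Examples}\label{sec:ex}

Table~\ref{tab} lists the optimal order in several cases with $m=1$. For instance, the third experiment of \cite{JMM} has $n=5$ and $r=2$, and uses a singular pencil of order $45$. Theorem~\ref{thm:main} gives a regular pencil of order at most $19$. For $n=100$ and $r=2$, the two orders are $19900$ and $494$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc|cc}
\hline
$k$&$D$&$\rank C$&Order in \cite{JMM}&$N_*$\\ \hline
$1$&$1$&$n-1$ or $n$&$2n^2-n$&$n^2$\\
$1$&$1$&$r<n-1$&$2n^2-n$, singular&$n(2r+1)-r(r+1)$\\
$1$&$\ge2$&$r$&not covered&$n+Dr(2n-r-1)$\\
$\ge2$&any&$n$&not covered&$\binom nk\bigl(1+Dk(n-k)\bigr)$\\ \hline
\end{tabular}
\caption{Orders for $m=1$ when the nonzero eigenvalues of $(C,B)$ are simple.}
\label{tab}
\end{table}

\begin{example}
Let $k=1$, $B=I$ and $C=uu^\herm$ with $u\neq0$. Two snapshots satisfy $(\lambda_b-\lambda_a)v_a^\herm v_b=(\mu_a-\mu_b)v_a^\herm Cv_b$. Suppose that the $\lambda_a$ are distinct and that $u^\herm v_a\ne0$. Rescaling to $u^\herm v_a=1$ is a diagonal congruence, after which $\kappa_{ab}=1/(\lambda_b-\lambda_a)$. So $-\Delta_0$ has the off-diagonal entries $(\tau_a-\tau_b)/(\lambda_a-\lambda_b)$. It is the classical Loewner matrix of the residual as a function of $\lambda$, and its rank is at most $n+2D(n-1)$.
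\end{example}

\section{Conclusion and outlook}\label{sec:concl}

Under condition \eqref{eq:S}, a NEPv with one real rational nonlinearity has a regular Hermitian linearization of order at most $\binom nk+D\delta\binom{n-2}{k-1}$. This order is optimal for every $B$, $C$, $k$ and $D$. For several terms we obtained the optimal order up to a factor depending on $m$, for gapped nondegenerate solutions and $m\le k\le n-m$. We have not determined the exact optimum for $m\ge2$.

All results are statements in exact arithmetic. The snapshot matrices do not have the Kronecker structure that makes the Arnoldi steps in \cite{JMM} cheap, and Loewner matrices can be ill conditioned. A good choice of nodes and fast solvers for \eqref{eq:gep} are left for future work.

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We may assume that $B=I$ and $C=\diag(c_1,\dots,c_n)$. The proof creates $\delta/2$ avoided crossings, produces solutions near each of them, and finally separates their eigenvalues. Each parameter below is subject to finitely many conditions for each $k$, so it can be chosen for all $k$ at once.

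\medskip\noindent\emph{Step 1: avoided crossings.}
Consider the lines $h_i(\mu)=a_i-\mu c_i$. Choose the real numbers $a_i$ generically, so that all their subset sums are distinct and the $\delta/2$ points $\mu_{ij}=(a_i-a_j)/(c_i-c_j)$, with $i<j$ and $c_i\ne c_j$, are distinct. Choose disjoint closed intervals $\mathcal I_{ij}$ centered at these points, all inside some interval $(-R,R)$. On $\mathcal I_{ij}$, only the lines $h_i$ and $h_j$ meet, and they meet only at the center.

Let $U$ have zeros on the diagonal and ones elsewhere, and put $A=\diag(a_1,\dots,a_n)+\varepsilon U$ with $\varepsilon>0$ small. Then $H(0)$ has simple eigenvalues, so \eqref{eq:S} holds. Moreover, the numbers $\lambda_\alpha(0)$ are distinct.

We apply first order perturbation theory \cite[Chapter II]{Kato}, uniformly on $\mathcal I_{ij}$. For $l\ne i,j$, the matrix $H(\mu)$ has a simple eigenvalue near $h_l$ with eigenvector $e_l+O(\varepsilon)$. The remaining invariant subspace has an orthonormal basis $e_i+O(\varepsilon)$, $e_j+O(\varepsilon)$ in which $H(\mu)$ equals
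\[
\begin{bmatrix}h_i&\varepsilon\\ \varepsilon&h_j\end{bmatrix}+O(\varepsilon^2).
\]
So the spectrum is simple on $\mathcal I_{ij}$. Call a branch $\alpha$ \emph{active} on $\mathcal I_{ij}$ if it contains the larger of these two eigenvalues and not the smaller one. There are $\binom{n-2}{k-1}$ active branches.

As $\varepsilon\to0$, the eigenvector of the larger eigenvalue tends, up to a phase, to $e_i$ or $e_j$ at the endpoints and to $(e_i+e_j)/\sqrt2$ at the center. Put $t_\alpha=\trace(U\Pi_\alpha)$. For an active branch, $t_\alpha$ tends to $0$ at the endpoints and to $1$ at the center. Furthermore, $\lambda_\alpha$ tends to an affine function plus $\max(h_i,h_j)$, so $\lambda_\alpha$ is not constant for small $\varepsilon$. For every branch, $t_\alpha(R)$ tends to $0$.

\medskip\noindent\emph{Step 2: counting solutions.}
Let $\phi(t)=\prod_{l=1}^D\bigl(\frac{l}{D+1}-t\bigr)$. Fix $\varepsilon$ so small that $\phi(t_\alpha)$ changes sign at least $2D$ times on $\mathcal I_{ij}$ for each active branch, and $\phi(t_\alpha(R))>0$ for every branch. Take
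\[
f(\Pi)=\omega\,\phi(\trace(U\Pi))+\eta,\qquad|\eta|\le1.
\]
For large $\omega$, the residual $\tau_\alpha=\mu-\eta-\omega\phi(t_\alpha)$ also changes sign at least $2D$ times on $\mathcal I_{ij}$ for each active branch. For every branch, $\tau_\alpha(R)<0$, so $\tau_\alpha$ has a zero in $(R,\infty)$.

Select $2D$ zeros for each interval and active branch, and one zero in $(R,\infty)$ for each branch. This gives
\[
\nu+2D\cdot\frac\delta2\binom{n-2}{k-1}=N_*
\]
distinct pairs $(\mu_b,\alpha_b)$. For all but countably many $\eta$, every zero of every $\tau_\alpha$ is simple and is not a crossing. We fix such an $\eta$, so that the selected zeros are gapped nondegenerate solutions. Their projectors $\Pi_b$ are distinct, since $\Pi_b$ determines $\mu_b=f(\Pi_b)$ and then $\alpha_b$.

\medskip\noindent\emph{Step 3: separating the eigenvalues.}
Replace $f$ by $f+\trace(X\Pi)$, where $X$ ranges over a small ball of Hermitian matrices. The selected solutions stay distinct, gapped and nondegenerate, and they depend analytically on $X$. Their differentials are
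\[
\mathrm d\mu_b=\frac{\trace(\Pi_b\,\mathrm dX)}{\tau_b'},\qquad\mathrm d\lambda_b=\lambda_{\alpha_b}'(\mu_b)\,\mathrm d\mu_b .
\]
Distinct projectors of rank $k$ are linearly independent. Hence $\mathrm d\mu_b$ and $\mathrm d\mu_{b'}$ are independent for $b\neq b'$.

Suppose that $\lambda_b(X)=\lambda_{b'}(X)$ throughout the ball. Then $\lambda'_{\alpha_b}(\mu_b(X))=\lambda'_{\alpha_{b'}}(\mu_{b'}(X))=0$ for all $X$. Each of $\mu_b(X)$ and $\mu_{b'}(X)$ fills an interval, so the analytic functions $\lambda_{\alpha_b}$ and $\lambda_{\alpha_{b'}}$ are the same constant on $\R$. Evaluating at $\mu=0$ gives $\alpha_b=\alpha_{b'}$. This branch carries two selected zeros, so it is active on some interval. But then its eigenvalue is not constant, a contradiction.

Thus each difference $\lambda_b-\lambda_{b'}$ is a nonzero analytic function of $X$. For generic $X$ in the ball, the $N_*$ eigenvalues are pairwise distinct.\qed

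\end{document}
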